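# SHARP LIPSCHITZ CONSTANTS FOR ELLIPTIC OPTIMAL CONTROL WITH A CONTROL CONSTRAINT AND A LAVRENTIEV-REGULARIZED STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic elliptic control problems with the constraints $u\ge0$ and $\varepsilon u+y\ge y_c$ are studied in two and three dimensions, under the separation assumption of Alt, Griesse, Metla and Rösch. The maximum-norm Lipschitz constants of the state, the control and the multiplier of the mixed constraint are shown to be $O(\varepsilon^{-1})$, $O(\varepsilon^{-2})$ and $O(\varepsilon^{-3})$, uniformly in the targets and the bound. Examples with $\varepsilon$-dependent data attain all three orders if the leading coefficients are constant on some ball. For Lipschitz coefficients they attain them up to a logarithmic factor. None of these orders is attained if the two nearly active sets keep a fixed distance.

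## 1. Introduction

We study the dependence on $\varepsilon\in(0,1]$ of the stability of the problem

$$\text{Minimize }\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u-u_d\|_{L^2(\Omega)}^2-\int_\Omega (y\,\delta_1+u\,\delta_2)\,dx \qquad (\mathbf P(\delta))$$

subject to

$$Ay=u+\delta_3\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,$$

$$u\ge\delta_4,\qquad \varepsilon u+y\ge y_c+\delta_5\quad\text{in }\Omega .$$

Here $A$ is a second-order elliptic operator, $\gamma>0$ is fixed, and $\delta=(\delta_1,\dots,\delta_5)$ is a perturbation.

Alt, Griesse, Metla and Rösch [2] assume that the two slacks of the unperturbed solution are nowhere both at most some $\sigma>0$. They prove that the optimal control is then Lipschitz continuous in $L^\infty(\Omega)$ on a ball of perturbations whose radius is proportional to $\sigma$. Their analysis is for fixed $\varepsilon$. In Lavrentiev regularization [10], however, $\varepsilon$ tends to zero, and it matters how good the constant and the radius can be.

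We answer this question in the worst case over the data $y_d,u_d,y_c$:

| Quantity | Order |
|---|---|
| Lipschitz constant of the state, in any norm between $L^1$ and $H^2$ | $\varepsilon^{-1}$ |
| Lipschitz constant of the control in $L^\infty$ | $\varepsilon^{-2}$ |
| Lipschitz constant of the mixed-constraint multiplier in $L^\infty$ | $\varepsilon^{-3}$ |
| Radius within which the active sets stay in the security sets of [2] | $\sigma\varepsilon^{2}$ |

Theorem 2.2 gives the estimates. Theorem 4.1, the main result, shows that they are optimal up to constant factors if the leading coefficients of $A$ are constant on some ball, as for $A=-\Delta$. For general Lipschitz coefficients they are optimal up to a power of $|\log\varepsilon|$. The data in the examples depend on $\varepsilon$ but are uniformly bounded, and only the state bound is perturbed.

The formula $u=(y_c+\delta_5-y)/\varepsilon$ on the active set might suggest a constant of order $\varepsilon^{-1}$ for the control. The second factor arises because the optimal state can move $\varepsilon^{-1}$ times as far as its bound does, even on average over $\Omega$. In our examples the two active sets are interlaced so that they act as a branching system of levers. This system collects displacements of size $\varepsilon$ from cells of diameter $\sqrt\varepsilon$ and converts them into a displacement of order one. Both constraints are needed: if the nearly active sets keep a fixed distance, or if one is empty, the constant for the control is $o(\varepsilon^{-2})$ (Theorem 5.1).

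We now compare with earlier work. Lipschitz stability for pure control constraints and for pure state constraints is treated in [9] and [4]. For mixed constraints, [5] studies directional derivatives, [12] Hölder stability, and [7] a parabolic problem. Regularization errors and noisy data are estimated in [3], and discretization errors for the regularized problem in [6]. The closest result remains [2]. Following the constants through its proof gives at best $\varepsilon^{-3}$ for the control. We know of no earlier lower bounds matching the table.

Several of our tools are classical. We replace sets by densities as in optimal design [1], and we compare primal and dual energies in the spirit of [13]. The construction combines an H-tree [8] with the amplitude–phase ansatz of geometric optics. The lever picture is borrowed from materials made of bars and pivots [11].

Section 2 contains the assumptions and the upper bounds. Section 3 treats a linear system in which the active sets are replaced by densities. Section 4 returns to $(\mathbf P(\delta))$, and Section 5 deals with sets at a fixed distance. The tree is constructed in the Appendix.

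## 2. Assumptions and Upper Bounds

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the maximum norm. We set
$$Y=H^2(\Omega)\cap H^1_0(\Omega),\qquad Z=L^2\times L^\infty\times L^2\times L^\infty\times L^\infty ,$$
where $Z$ carries the sum of the norms.

**Assumptions.**

**(A1)** The bounded domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is convex or of class $C^{1,1}$.

**(A2)** $Ay=-\operatorname{div}(A_0\nabla y)+b\cdot\nabla y+c_0y$ is uniformly elliptic and coercive on $H^1_0(\Omega)$. The coefficients $A_0$ and $b$ are Lipschitz, and $c_0\in L^\infty(\Omega)$.

**(A3)** $0<\varepsilon\le1$, $y_d\in L^2(\Omega)$, $u_d,y_c\in L^\infty(\Omega)$, and $\delta\in Z$.

In [2], $b$ is only required to be bounded. We take it Lipschitz so that both $A$ and its adjoint $A^*$ are isomorphisms $Y\to L^2(\Omega)$. The embedding $Y\subset C(\overline\Omega)$ is compact. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ depend only on $\Omega$, $A$ and $\gamma$.

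By [2, Lemmas 2.4 and 2.5], $(\mathbf P(\delta))$ has a unique solution $(y_\delta,u_\delta)$. It is characterized by the existence of $p\in Y$ and $\mu_1,\mu_2\in L^\infty(\Omega)$ with

$$Ay=u+\delta_3,\qquad A^*p=y_d-y+\delta_1+\mu_2,\qquad \gamma(u-u_d)=p+\delta_2+\mu_1+\varepsilon\mu_2, \tag{2.1}$$

$$0\le\mu_1\perp u-\delta_4\ge0,\qquad 0\le\mu_2\perp\varepsilon u+y-y_c-\delta_5\ge0. \tag{2.2}$$

We denote the active sets of the two constraints by $\mathcal A_1^\delta$ and $\mathcal A_2^\delta$. The *security sets* are
$$S_1=\{u_0\le\sigma\},\qquad S_2=\{\varepsilon u_0+y_0-y_c\le\sigma\}.$$
All these sets are understood up to null sets. The separation assumption of [2] reads as follows.

**(A4)** $S_1\cap S_2=\emptyset$ for the given $\sigma>0$.

In the *auxiliary system*, the $i$-th condition in (2.2) is imposed only on $S_i$, and $\mu_i=0$ outside $S_i$. Under (A4) this system has exactly one solution for every $\delta\in Z$; see [2, Section 3 and Lemma 3.1]. If

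$$\mathcal A_1^\delta\subset S_1\quad\text{and}\quad\mathcal A_2^\delta\subset S_2, \tag{2.3}$$

then every solution of (2.1)–(2.2) solves the auxiliary system. This applies in particular to $\delta=0$.

Let $(y,u,p,\mu_1,\mu_2)$ now denote the *difference* of the auxiliary solutions for $\delta'$ and $\delta$, and put $h=\delta'-\delta$. Then

$$Ay=u+h_3,\qquad A^*p=h_1-y+\mu_2,\qquad \gamma u=p+h_2+\mu_1+\varepsilon\mu_2, \tag{2.4}$$

and complementarity gives

$$\mu_1(u-h_4)\le0,\qquad \mu_2(\varepsilon u+y-h_5)\le0\quad\text{a.e.} \tag{2.5}$$

**Lemma 2.1.** *Suppose that (2.4)–(2.5) hold and that $\mu_1,\mu_2$ vanish outside disjoint sets $S_1,S_2$, respectively. Then*
$$\|u\|+\|y\|_{H^2}+\|p\|_{L^2(S_2)}+\varepsilon^{1/2}\|p\|+\varepsilon\|\mu_2\|+\varepsilon\|p\|_{H^2}\lesssim\varepsilon^{-1}\|h\|_Z .$$

*Proof.* Put $m=\|h\|_Z+\|u\|$, so that $\|y\|_{H^2}\lesssim m$. On $S_2$ we have $\varepsilon\mu_2=\gamma u-h_2-p$. Testing the adjoint equation with $\varepsilon p$ therefore gives
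$$c\,\varepsilon\|p\|_{H^1}^2+\|p\|_{L^2(S_2)}^2\le C\varepsilon m\|p\|+Cm\|p\|_{L^2(S_2)} .$$
Thus $\varepsilon^{1/2}\|p\|+\|p\|_{L^2(S_2)}\lesssim m$. From (2.4) we then obtain $\varepsilon^{1/2}\|\mu_1\|+\varepsilon\|\mu_2\|+\varepsilon\|p\|_{H^2}\lesssim m$.

The identity $(A^*p,y)=(p,Ay)$ and (2.5) yield
$$\|y\|^2+\gamma\|u\|^2\le(h_1,y)+(h_2,u)-(h_3,p)+(\mu_1,h_4)+(\mu_2,h_5)\lesssim\varepsilon^{-1}m\|h\|_Z .$$
Hence $m\lesssim\varepsilon^{-1}\|h\|_Z$. ∎

**Theorem 2.2.** *Assume (A1)–(A4). There is $c_1=c_1(\Omega,A,\gamma)>0$ such that, for $\|\delta\|_Z\le c_1\sigma\varepsilon^2$, the inclusions (2.3) hold and the dual variables are unique. Any two such perturbations satisfy*
$$\begin{aligned}
\|y_{\delta'}-y_\delta\|_{H^2}+\|u_{\delta'}-u_\delta\|&\le C\varepsilon^{-1}\|\delta'-\delta\|_Z,\\
\|u_{\delta'}-u_\delta\|_\infty+\|p_{\delta'}-p_\delta\|_{H^2}+\|\mu_{1,\delta'}-\mu_{1,\delta}\|_\infty&\le C\varepsilon^{-2}\|\delta'-\delta\|_Z,\\
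\|\mu_{2,\delta'}-\mu_{2,\delta}\|_\infty&\le C\varepsilon^{-3}\|\delta'-\delta\|_Z .
\end{aligned}$$

*Proof.* Outside $S_1\cup S_2$, an auxiliary control equals $u_d+(p+\delta_2)/\gamma$. On $S_1$ it is the maximum of this function and $\delta_4$. On $S_2$ it is the maximum of this function and $(y_c+\delta_5-y)/\varepsilon$. The differences therefore satisfy

$$|u|\le|h_4|+\varepsilon^{-1}(|h_5|+|y|)+\gamma^{-1}(|h_2|+|p|). \tag{2.6}$$

Together with Lemma 2.1 and the last equation in (2.4), this proves all three estimates for the auxiliary solutions.

If $c_1$ is small, both slacks of the auxiliary solution differ from their values at $\delta=0$ by at most $\sigma/2$. The omitted constraints then hold strictly. Hence the auxiliary solution satisfies (2.1)–(2.3), and uniqueness of the dual variables follows. ∎

## 3. Sensitivity Analysis for a Relaxed System

Let $\theta,\eta\ge0$ be measurable with $\theta+\eta\le1$. We call such a pair *admissible*. For $g\in L^\infty(\Omega)$ we seek $y,p\in Y$ with

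$$Ay=\theta e+\frac\eta\gamma\,p,\qquad A^*p+y=\frac\theta\varepsilon(\gamma e-p),\qquad\text{where } e=\frac{g-y}\varepsilon . \tag{3.1}$$

To interpret this system, partition $\Omega$ into sets $E,F,I$ and take $\theta=\chi_E$, $\eta=\chi_I$. Put

$$u=\chi_Ee+\chi_I\,p/\gamma,\qquad \mu_1=-\chi_Fp,\qquad \mu_2=\chi_E(\gamma e-p)/\varepsilon . \tag{3.2}$$

Then (2.4)–(2.5) hold with $h=(0,0,0,0,g)$. Moreover, $u=0$ on $F$ and $\varepsilon u+y=g$ on $E$. Thus (3.1) describes the response to a change of the state bound when the mixed constraint stays active on $E$ and the control constraint stays active on $F$.

### 3.1. Solvability and a Comparison Estimate

For $w\in Y$ put $e_w=(g-w)/\varepsilon$, so that $y-w=\varepsilon(e_w-e)$. Inserting (3.1) into $(A^*p,y-w)=(p,Ay-Aw)$ gives

$$\int_\Omega\Big(y^2+\gamma\theta e^2+\frac\eta\gamma p^2\Big)=\int_\Omega\big(yw+\theta(\gamma e-p)e_w+p\,Aw\big). \tag{3.3}$$

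**Lemma 3.1.** *System (3.1) has a unique solution. For fixed $\varepsilon$ and $g$, weak-$*$ convergence of admissible pairs in $L^\infty(\Omega)^2$ implies uniform convergence of the solutions.*

*Proof.* For $g=0$, identity (3.3) with $w=0$ gives $y=0$. Then $(A^*+\theta/\varepsilon)p=0$, and coercivity gives $p=0$. Existence follows from the Fredholm alternative.

Consider a weak-$*$ convergent sequence of pairs. If the solutions are uniformly bounded, they are bounded in $Y\times Y$. A subsequence then converges uniformly, and its limit solves the limit system. By uniqueness, the whole sequence converges. If the solutions were unbounded, we could divide them by their maximum norms. The same argument would then give a nonzero solution of the limit system with $g=0$, which is impossible. ∎

The next lemma constructs the densities from two test functions.

**Lemma 3.2.** *Let $w,q,f,g\in C_c^\infty(\Omega)$, and define*
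$$\nu=A^*q-f,\qquad \mathcal E=\int_\Omega|Aw|\big(|Aw|+|q|\big)+\int_\Omega|\nu|\big(|g-w|+\varepsilon|q|+\varepsilon^2|\nu|\big).$$
*There is an admissible pair for which the solution of (3.1) satisfies $|(f,y-w)|\le C\mathcal E$.*

*Proof.* With the convention $0/0=0$, set
$$\theta=\frac{\varepsilon|\nu|}{3(\varepsilon|\nu|+|e_w|+|q|)},\qquad \eta=\theta+\frac{|Aw|}{3(|Aw|+|q|)} .$$
This pair is admissible, and $\theta\le\eta$. Pointwise we have
$$\theta e_w^2\le|\nu||g-w|,\qquad \eta q^2\le\varepsilon|\nu q|+|q\,Aw|,$$
$$\frac{|Aw|^2}{\eta}\le3|Aw|(|Aw|+|q|),\qquad \frac{\varepsilon^2\nu^2}{\theta}\le3|\nu|\big(\varepsilon^2|\nu|+|g-w|+\varepsilon|q|\big).$$
Consequently

$$\int_\Omega\Big(\theta e_w^2+\frac{|Aw|^2}\eta+\eta q^2+\frac{\varepsilon^2\nu^2}\theta\Big)\lesssim\mathcal E . \tag{3.4}$$

Apply the Cauchy–Schwarz inequality to (3.3), using $\theta\le\eta$ and $\|w\|\lesssim\|Aw\|$. This gives

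$$\int_\Omega(\theta e^2+\eta p^2)\lesssim\mathcal E. \tag{3.5}$$

Since $f=A^*q-\nu$, we also have
$$(f,y-w)=\int_\Omega q\Big(\theta e+\frac\eta\gamma p-Aw\Big)+\varepsilon\int_\Omega\nu\,(e-e_w).$$
By (3.4), (3.5) and Cauchy–Schwarz, each term is $O(\mathcal E)$. ∎

### 3.2. Amplification by the Factor $\varepsilon^{-1}$

We need test functions with $g=O(\varepsilon)$ for which $(f,w)$ is of order one and $\mathcal E$ is small. For integers $n,k\ge2$ and $0\le j\le k$, put

$$\ell_j=2^{-j/2},\qquad n_j=\big(n+\min\{j,k-j\}\big)^2,\qquad\text{so that}\quad\sum_{j=0}^k\frac1{n_j}\le\frac4n . \tag{3.6}$$

The following planar statement is proved in the Appendix. Its constants are absolute.

**Proposition 3.3.** *For all sufficiently large $n$ and all $k\ge2$, there are sets $G_0,\dots,G_k\subset(-2,2)^2$ with $|G_j|\lesssim1/n_j$, and functions $w,q,f,g\in C_c^\infty(\mathbb R^2)$ supported in their union, such that:*

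(i) *$|D^iw|\lesssim\ell_j^{2-i}$ and $|D^iq|\lesssim n_j^{29}\ell_j^{-i}$ on $G_j$, for $i=0,1,2$;*

(ii) *$|g|\lesssim2^{-k}$ and $|g-w|\le|w|$;*

(iii) *$f$ is supported in $G_0$, $|f|\lesssim n_0^{29}$, and $|\int fw|\ge1/2$;*

(iv) *$\displaystyle\int\big(|wq|+|q\,\Delta w|+|g-w|\,|\Delta q+f|\big)\lesssim1/n$.*

From now on, let
$$\Lambda=\begin{cases}1&\text{if $A_0$ is constant on some ball in $\Omega$},\\ |\log\varepsilon|^{-300}&\text{otherwise.}\end{cases}$$
We have not tried to optimize the logarithmic exponent.

**Proposition 3.4.** *Assume (A1)–(A2). For every sufficiently small $\varepsilon$ there are an admissible pair and $g\in C_c^\infty(\Omega)$ with $\|g\|_\infty=1$ such that the solution of (3.1) satisfies*
$$\|y\|_{L^1(\Omega)}\ge c\,\Lambda\,\varepsilon^{-1}.$$

*Proof.* If $A_0$ is constant on a ball, let $x_0$ be its center and put $\iota=0$. Otherwise take any $x_0\in\Omega$ and put $\iota=1$. After an affine change of variables, $x_0=0$ and the symmetric part of $A_0(0)$ is the identity. This change multiplies all integrals by the same constant.

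For $N=3$, fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$, regarded as a function of the third variable. For $N=2$, omit $\chi$. With the functions of Proposition 3.3 and a small $r>0$, define at $x=rz$
$$w_r(x)=r^2(w\chi)(z),\quad g_r(x)=r^2(g\chi)(z),\quad q_r(x)=(q\chi)(z),\quad f_r(x)=r^{-2}(f\chi)(z).$$
We apply Lemma 3.2 to these functions.

On their supports, the leading coefficients of $A$ and $A^*$ differ from those of $-\Delta$ by $O(\iota r)$. The remaining coefficients in nondivergence form are bounded. For $(z_1,z_2)\in G_j$, property (i) therefore gives
$$|Aw_r+\chi\Delta w|\lesssim|w|+r(\iota+\ell_j),\qquad |r^2\nu+\chi(\Delta q+f)|\lesssim|q|+r\,n_j^{29}\ell_j^{-2}(\iota+\ell_j),$$
where $\Delta$ is the planar Laplacian. In particular, $|Aw_r|\lesssim1$ and $r^2|\nu|\lesssim n_j^{29}2^j$. Suppose that $\varepsilon2^k\le r^2$. Then (i)–(iv) and (3.6) imply
$$r^{-N}\mathcal E\lesssim\frac1n+r\sum_{j=0}^k n_j^{29}(\iota+\ell_j)+\frac{\varepsilon}{r^2}\sum_{j=0}^k n_j^{58}\,2^j .$$
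Use $n_j\le(n+j)^2$ in the first sum and $n_j\le(n+k-j)^2$ in the second. With $C_n$ independent of $k$, $r$ and $\varepsilon$, we obtain

$$r^{-N}\mathcal E\le\frac Cn+C_n\Big(r\,k^{59\iota}+\frac{\varepsilon2^k}{r^2}\Big). \tag{3.7}$$

We first fix $n$ large and then $\vartheta\in(0,1)$ small. Put $r_k=\vartheta k^{-59\iota}$, let $k$ be the largest integer with $\varepsilon2^k\le\vartheta r_k^2$, and take $r=r_k$. For small $\varepsilon$ we have $2\le k\le\log_2(1/\varepsilon)$. The right side of (3.7) is at most $C/n+2C_n\vartheta$. Hence $n$ and $\vartheta$ can be chosen independently of $\varepsilon$ so that Lemma 3.2 and (iii) give
$$|(f_r,y)|\ge|(f_r,w_r)|-C\mathcal E\ge r^N/4 .$$
Since $\|f_r\|_\infty\lesssim r^{-2}$, it follows that $\|y\|_{L^1}\ge cr^{N+2}\ge c\Lambda$.

By (ii) and the maximality of $k$, we have $\|g_r\|_\infty\lesssim r^22^{-k}\lesssim\varepsilon$. Also $g_r\ne0$, since $y\neq0$. Dividing the linear system (3.1) by $\|g_r\|_\infty$ completes the proof. ∎

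## 4. Lower Bounds for the Original Problem

**Theorem 4.1.** *Assume (A1)–(A2). For every sufficiently small $\varepsilon$ and every $\sigma\in(0,1/4]$, there exist data satisfying (A3), (A4) and*
$$\|y_d\|_\infty+\|u_d\|_\infty+\|y_c\|_\infty\le C,$$
*and a function $g\in C_c^\infty(\Omega)$ with $\|g\|_\infty=1$, such that the following holds for $\delta=(0,0,0,0,\tau g)$.*

(i) *For all sufficiently small $\tau>0$,*
$$\|y_\delta-y_0\|_{L^1}\ge\frac{c\Lambda\tau}{\varepsilon},\qquad \|u_\delta-u_0\|_\infty\ge\frac{c\Lambda\tau}{\varepsilon^2},\qquad \|\mu_{2,\delta}-\mu_{2,0}\|_\infty\ge\frac{c\Lambda\tau}{\varepsilon^3}.$$

(ii) *If $\sigma\le c\Lambda\varepsilon$, then (2.3) fails for some $0<\tau\le C\sigma\varepsilon^2/\Lambda$.*

*Proof.* *Step 1: the active sets.* Take $\theta,\eta,g$ from Proposition 3.4. In each cube of a fine grid that lies in $\Omega$, place two disjoint closed boxes in the interior. Let their volume fractions approximate the averages of $\theta$ and $1-\theta-\eta$ over the cube. Let $E$ and $F$ be the respective unions, and let $I=\Omega\setminus(E\cup F)$.

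As the grid is refined, $(\chi_E,\chi_I)$ converges weak-$*$ to $(\theta,\eta)$. By Lemma 3.1 we can fix $E$ and $F$ so that the corresponding solution still satisfies $\|y\|_{L^1}\ge c\Lambda/\varepsilon$.

Lemma 2.1 applies to (3.2) and gives $\|p\|\lesssim\varepsilon^{-3/2}$. For small $\varepsilon$, therefore,
$$\int_\Omega\big(\gamma|y|/\varepsilon-|p|\big)\ge c\Lambda\varepsilon^{-2}.$$
After replacing $g$ by $-g$ if necessary, there is $x_*\in\Omega$ at which $\gamma y/\varepsilon-|p|\ge c\Lambda\varepsilon^{-2}$.

Add to $E$ a small closed cube $E_*$ centered at $x_*$, and remove from $F$ the concentric open cube of twice the side length. By Lemma 3.1, the uniform change in $y$ and $p$ tends to zero with the size of $E_*$. Fix $E_*$ small enough, and denote the resulting solution of (3.1)–(3.2) by $(\dot y,\dot u,\dot p,\dot\mu_1,\dot\mu_2)$. Since $|g|\le1$, for small $\varepsilon$ we have

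$$\|\dot y\|_{L^1}\ge c\Lambda\varepsilon^{-1},\qquad \dot u\le-c_2\Lambda\varepsilon^{-2}\ \text{ and }\ \dot\mu_2\le-c_2\Lambda\varepsilon^{-3}\ \text{ on }E_*, \tag{4.1}$$

with $c_2=c_2(\Omega,A,\gamma)>0$. Lemma 2.1 and (3.2) also give $\|\dot\mu_1\|_\infty+\|\dot\mu_2\|_\infty\lesssim\varepsilon^{-3}$.

*Step 2: the data.* Let $u_0=0$ on $F$, $u_0=2\sigma$ on $E_*$, and $u_0=1$ elsewhere. Put $y_0=A^{-1}u_0$ and
$$y_c=\varepsilon u_0+y_0-\chi_{\Omega\setminus E},\qquad y_d=y_0-\chi_E,\qquad u_d=u_0-(\chi_F+\varepsilon\chi_E)/\gamma .$$
These data are bounded independently of $\varepsilon$ and $\sigma$. The tuple $(y_0,u_0,0,\chi_F,\chi_E)$ solves (2.1)–(2.2) for $\delta=0$. Moreover, $S_1=F$ and $S_2=E$, so (A4) holds.

*Step 3: the perturbed solutions.* For $0\le\tau\le c\varepsilon^3$, the multipliers in

$$(y_0,u_0,0,\chi_F,\chi_E)+\tau(\dot y,\dot u,\dot p,\dot\mu_1,\dot\mu_2) \tag{4.2}$$

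are nonnegative. Thus (4.2) is the auxiliary solution for $\delta=(0,0,0,0,\tau g)$. For small $\tau$ it solves (2.1)–(2.2) by Theorem 2.2, and (4.1) proves (i).

For (ii), take $\tau=3\sigma\varepsilon^2/(c_2\Lambda)$. The restriction on $\sigma$ ensures that (4.2) is still the auxiliary solution. Its control is at most $-\sigma$ on $E_*$, so it is infeasible for $(\mathbf P(\delta))$. If (2.3) held, the solution of $(\mathbf P(\delta))$ would coincide with the auxiliary solution. Hence (2.3) fails. ∎

Multiplying $y_d,u_d,y_c,\sigma$ and $\delta$ by a common positive factor multiplies the solution by that factor. The restrictions on $\sigma$ therefore disappear if no uniform bound on the data is required.

The jumps in these data are not the cause of the amplification.

**Corollary 4.2.** *If $\sigma>0$ is allowed to depend on $\varepsilon$, then Theorem 4.1 (i) holds with uniformly bounded data in $C(\overline\Omega)$. These data belong to $C^\infty(\Omega)$ if the coefficients of $A$ are smooth.*

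*Proof.* Keep the disjoint compact sets $E$ and $F$, whose boundaries are null sets. Choose smooth functions $u_0,v_0,\mu_{1,0},\mu_{2,0}:\mathbb R^N\to[0,1]$ as follows. The zero sets of $u_0$ and $v_0$ are $F$ and $E$, respectively. The functions $\mu_{1,0}$ and $\mu_{2,0}$ are positive exactly in the interiors of $F$ and $E$. Set $y_0=A^{-1}u_0$ and
$$y_c=\varepsilon u_0+y_0-v_0,\qquad y_d=y_0-\mu_{2,0},\qquad u_d=u_0-(\mu_{1,0}+\varepsilon\mu_{2,0})/\gamma .$$
Then (2.1)–(2.2) hold at $\delta=0$ with $p=0$. By compactness, (A4) holds for some $\sigma>0$.

By Theorem 2.2, the difference quotients with respect to $\tau$ are bounded in $Y\times L^\infty\times Y\times L^\infty\times L^\infty$. On each compact subset of the interior of $E$, $F$ or $I$, the active constraints remain unchanged for small $\tau$. Every weak-$*$ limit of the quotients therefore solves (3.1)–(3.2). The claim follows from (4.1) and lower semicontinuity of the norms. ∎

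## 5. Security Sets at a Fixed Distance

The next result shows that the interlacing of $E$ and $F$ is necessary.

**Theorem 5.1.** *Let $\varrho>0$. There is a function $\Theta$, depending only on $\Omega,A,\gamma,\varrho$, with $\Theta(\varepsilon)\to0$ as $\varepsilon\to0$ and with the following property. Assume (A1)–(A4), and suppose that $\operatorname{dist}(S_1,S_2)\ge\varrho$ or that one of these sets is empty. Then, for $\|\delta\|_Z,\|\delta'\|_Z\le c_1\sigma\varepsilon^2$,*
$$\varepsilon\|y_{\delta'}-y_\delta\|_\infty+\varepsilon^2\|u_{\delta'}-u_\delta\|_\infty+\varepsilon^3\|\mu_{2,\delta'}-\mu_{2,\delta}\|_\infty\le\Theta(\varepsilon)\|\delta'-\delta\|_Z .$$

*Proof.* Take any sequence of such problems and of pairs $\delta\ne\delta'$, with $\varepsilon\to0$. We suppress the sequence index. Relations (2.4)–(2.6) are positively homogeneous, so we may scale the differences to have $\|h\|_Z=\varepsilon$. It suffices to show that $y$, $\varepsilon u$ and $\varepsilon^2\mu_2$ tend uniformly to zero along a subsequence.

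By Lemma 2.1, $u$ and $\varepsilon\mu_2$ are bounded in $L^2$, while $y$ and $\varepsilon p$ are bounded in $Y$. Along a subsequence, $y\to\bar y\in Y$ uniformly and in $H^1$. Put $D=\{\bar y=0\}$.

*Step 1: $p$ is bounded in $L^2(\Omega)$.* It is bounded in $L^2(S_2)$ by Lemma 2.1, and it equals $\gamma u-h_2$ outside $S_1\cup S_2$. Let $\xi=\max\{0,1-\operatorname{dist}(\cdot,S_1)/\varrho\}$. Then $\xi\mu_2=0$, and $\nabla\xi=0$ a.e. on $S_1$. In particular, $\|p\nabla\xi\|$ is bounded. Testing the adjoint equation with $\xi^2p$ and using coercivity gives
$$\|\xi p\|_{H^1}^2\lesssim\|h_1-y\|\,\|\xi p\|+\|p\nabla\xi\|\big(\|\xi p\|_{H^1}+\|p\nabla\xi\|\big).$$
Hence $p$ is bounded in $L^2(\Omega)$, and so is $\mu_1$. By compactness, $\varepsilon p\to0$ uniformly.

*Step 2: $\varepsilon\mu_2\to0$ in $L^1(\Omega\setminus D)$.* By (2.5), $\mu_2y\le\varepsilon|\mu_2|(1+|u|)$, and the right side is bounded in $L^1$. The integral $(\mu_2,y)=(p,u+h_3)+(y-h_1,y)$ is also bounded. Thus $\mu_2y$ is bounded in $L^1$.

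It follows that $\varepsilon\mu_2\to0$ in $L^1(\{|\bar y|>t\})$ for each $t>0$. The $L^2$ bound on $\varepsilon\mu_2$ controls the remaining set $\{0<|\bar y|\le t\}$, whose measure tends to zero with $t$.

*Step 3: $\bar y=0$.* Let $\zeta\in C^\infty(\mathbb R^N)$ with $0\le\zeta\le1$, and write $[A,\zeta]y=A(\zeta y)-\zeta Ay$. This is a first-order operator in $y$. From $(A^*p,\zeta y)=(p,A(\zeta y))$, (2.5) and Step 1 we get
$$\int_\Omega\zeta(y^2+\gamma u^2)\le C\varepsilon+\int_\Omega\zeta\,\varepsilon|\mu_2|+C\|[A,\zeta]y\| .$$
Here $C$ may depend on $\varrho$ but not on $\zeta$. By Step 2, passing to the limit gives

$$\int_\Omega\zeta\bar y^2\le C\|\zeta\|_{L^2(D)}+C\|[A,\zeta]\bar y\| . \tag{5.1}$$

Consider the cubes of a grid of size $r$ that lie in $\Omega$ and have at least half their volume in $D$. Their union $D_r$ satisfies $|D_r\triangle D|\to0$ as $r\to0$, by Lebesgue's differentiation theorem. Fix $\psi\in C_c^\infty((0,1)^N)$ with $0\le\psi\le1$, and let $1-\zeta$ be the sum of its rescaled copies in these cubes.

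The functions $\bar y$, $\nabla\bar y$ and $\nabla^2\bar y$ vanish a.e. on $D$. Applying Poincaré's inequality twice in each cube yields
$$\|[A,\zeta]\bar y\|\le C_\psi\big(r^{-1}\|\nabla\bar y\|_{L^2(D_r)}+r^{-2}\|\bar y\|_{L^2(D_r)}\big)\le C_\psi'\|\nabla^2\bar y\|_{L^2(D_r)}\to0 .$$
Letting $r\to0$ in (5.1), we find $\|\bar y\|^2\le C\|1-\psi\|_{L^2((0,1)^N)}$. Since $\psi$ was arbitrary, $\bar y=0$.

Now (2.6) and Step 1 give $\varepsilon u\to0$ uniformly. The last equation in (2.4) then gives $\varepsilon^2\mu_2\to0$ uniformly. ∎

We do not determine the rate at which $\Theta$ tends to zero. Nor do we decide whether a single $\varepsilon$-independent choice of data can attain the orders in Theorem 4.1.

## Appendix A. Proof of Proposition 3.3

We shall take $w=a\,W(\varphi)$ and $q=a\,Q(\varphi)$ on a tree of thin channels. The field $a^2\nabla\varphi$ will be almost divergence free. The profiles $W$ and $Q$ will be zigzags, each of which bends only where the other almost vanishes, except at the two ends.

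All constants in this appendix are absolute, and $n$ is sufficiently large. Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. We begin with a channel that turns through a right angle and changes its width.

**Lemma A.1.** *There is $R\ge4$ with the following property. For each $\rho\in[1/2,1]$ there are a closed set $K_\rho\subset\mathbb R^2$ and a smooth diffeomorphism $(\phi,s):K_\rho\to\mathbb R\times[0,1]$ such that:*

(a) *$\nabla\phi\cdot\nabla s=0$, and $z_1>0$ wherever $s(z)>0$.*

(b) *Outside $[-R+2,R-2]^2$, the set $K_\rho$ consists of two half-strips. On $\{0\le z_1\le1,\ z_2<-R+2\}$ we have $(\phi,s)=(z_2+R,z_1)$. On $\{z_1>R-2,\ |z_2|\le\rho\}$ we have $(\phi,s)=(z_1+\mathrm{const},(\rho-z_2)/(2\rho))$.*

(c) *The derivatives of orders one to three of the map and of its inverse are bounded uniformly in $\rho$.*

*Proof.* Let $\Gamma$ be a smooth unit-speed curve with $\Gamma(t)=(0,t)$ for $t\le0$. Let it turn monotonically to the right through the angle $\pi/2$ for $0\le t\le1$ and be horizontal afterwards. Denote its right-hand unit normal by $\mathbf n$. For a small fixed $s_0>0$, the map
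$$X(t,s)=\Gamma(t)+s\big(1+(2\rho-1)\zeta(t)\big)\mathbf n(t)$$
embeds $\mathbb R\times[0,s_0]$, and its first component is positive for $s>0$.

The trajectories orthogonal to the curves $s=\mathrm{const}$ solve $dt/ds=-X_t\cdot X_s/|X_t|^2$. The right side is smooth and vanishes for $t\notin(0,1)$, so the trajectories exist on all of $[0,s_0]$. Label them by $\phi=t(0)$. Then $(\phi,s)$ are orthogonal coordinates, with $\phi=t$ for $t\notin(0,1)$.

Magnify the set and both coordinates by $1/s_0$. Translate vertically to center the outgoing strip, choose $R$ large, and add a constant to $\phi$. This gives (a) and (b). Everything depends smoothly on $\rho\in[1/2,1]$, which gives (c). ∎

By orthogonality, $|\nabla s|\,\nabla\phi/|\nabla\phi|=\pm\nabla^\perp s$. Therefore

$$\operatorname{div}\Big(H(s)\frac{|\nabla s|}{|\nabla\phi|}\nabla\phi\Big)=0\quad\text{for every smooth }H. \tag{A.1}$$

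**Step 1: the tree.** Put $\omega_j=\ell_j/n_j$ and $\rho_j=\omega_{j+1}/\omega_j$. For large $n$ we have $\rho_j\in[1/2,1]$.

A *cell of generation $j$* is a rectangle which in its own Cartesian coordinates is $[-U_j,U_j]\times[-V_j,V_j]$. We start with one cell, with $U_0=\sqrt2$ and $V_0=1$. For $j<k$, removing the strip $|x_1|<R\omega_j$ leaves two cells of generation $j+1$. Their $x_2$-axes are chosen to point away from the strip. Thus
$$U_{j+1}=V_j,\qquad V_{j+1}=(U_j-R\omega_j)/2 .$$
At each step the ratios $U_j/(\sqrt2\,\ell_j)$ and $V_j/\ell_j$ are interchanged, and one of them decreases by $R/(\sqrt2\,n_j)$. By (3.6), both stay in $[1/2,1]$.

For $j<k$, the *channel* of a cell has three parts:

- the stem $[-\omega_j,\omega_j]\times[-V_j,-R\omega_j]$;
- the elbow $\omega_j(K_{\rho_j}\cap[-R,R]^2)$;
- the mirror image of this elbow in the $x_2$-axis.

In generation $k$, the channel is just the stem $[-\omega_k,\omega_k]\times[-V_k,0]$.

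For $j<k$ the channel lies in the closure of the removed strip, and its two exits are exactly the entrances of the next two stems. Different channels therefore have disjoint interiors. Let $G_j$ be the union of the $2^j$ channels of generation $j$. Then $|G_j|\lesssim2^j\ell_j\omega_j=1/n_j$.

**Step 2: phase and amplitude.** Put $T_0=0$. On a stem of generation $j$, let $\varphi=T_j+V_j+x_2$. On its right elbow, let
$$\varphi=T_j+V_j-R\omega_j+\omega_j\phi(x/\omega_j),$$
and extend evenly in $x_1$. Let $T_{j+1}$ be the common value of $\varphi$ at the far ends of these channels. The interval $J_j=[T_j,T_{j+1}]$ has length between $\ell_j/4$ and $2\ell_j$, and $|J_k|\ge\ell_k/2$.

Choose even functions $\psi_j\in C_c^\infty(-1,1)$ with $0\le\psi_j\le1$, with $\psi_j(t)=1$ for $|t|\le1-1/n_j$, and with $|\psi_j^{(i)}|\lesssim n_j^i$ for $i\le2$. Put
$$B_j=(2^j\omega_j)^{-1/2}=(\ell_jn_j)^{1/2}.$$
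With $z=x/\omega_j$, define the amplitude on a channel by
$$\frac a{B_j}=\begin{cases}\psi_j(z_1)&\text{on the stem},\\[2pt] \big(1-\zeta(z_2+R)\big)\psi_j(z_1)+\zeta(z_2+R)\,\psi_{j+1}(2|z_1|-1)&\text{on the elbows, for } z_2\le-R+1,\\[2pt] \psi_{j+1}(2s-1)\,\big(|\nabla s|/|\nabla\phi|\big)^{1/2}&\text{on the rest of the right elbow},\end{cases}$$
and again extend evenly. Since $B_j(2\rho_j)^{-1/2}=B_{j+1}$, the amplitude near each exit agrees with that of the next stem. It vanishes near the lateral boundary of the tree, including the place where two elbows separate. Hence $aH(\varphi)$, extended by zero, is smooth for every $H\in C_c^\infty(0,T_{k+1})$.

On $G_j\cap\operatorname{supp}a$, Lemma A.1 gives

$$|\nabla\varphi|\asymp1,\qquad|D^2\varphi|\lesssim n_j/\ell_j,\qquad|D^ia|\lesssim B_j(n_j^2/\ell_j)^i\quad(i\le2). \tag{A.2}$$

The channels have width comparable to $\omega_j$, and $2^j\omega_jB_j^2=1$. Integration in the coordinates of the stems and elbows therefore gives

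$$B_j^2\int_{G_j}H(\varphi)\,dx\lesssim\int_{J_j}H(t)\,dt\quad\text{for }H\ge0. \tag{A.3}$$

By (A.1), $\operatorname{div}(a^2\nabla\varphi)$ vanishes except in the transition zones $-R\le z_2\le-R+1$ of the elbows, where it equals $\partial_2(a^2)$. There $a$ is monotone in $x_2$. It is constant in $x_2$ unless $x_1$ lies in a set of length $O(\omega_j/n_j)$. Thus

$$\int_{G_j}|\operatorname{div}(a^2\nabla\varphi)|\lesssim2^jB_j^2\,\omega_j/n_j=1/n_j . \tag{A.4}$$

**Step 3: the profiles.** Define
$$d_j=\ell_jn_j^{-5},\qquad\kappa_j=d_jn_j^{-6},\qquad\alpha_j=\ell_j^{3/2}n_j^{-17},\qquad\beta_j=\ell_j^{-1/2}n_j^{12}.$$
Then $\alpha_j\beta_j=d_j$, and consecutive members of each sequence are comparable.

Start with $t_{-1}=d_0$, $t_0=2d_0$ and $m_0=\alpha_0$. For $i\ge0$ with $t_i\in[T_j,T_{j+1})$, set
$$m_{i+1}=\begin{cases}\beta_j,&i\text{ even},\\ \alpha_j,&i\text{ odd},\end{cases}\qquad t_{i+1}=t_i+m_im_{i+1}.$$
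By induction, the steps in $J_j$ are comparable to $d_j$, which is much smaller than $|J_j|$. Stop at the first even index $M$ with $t_M\ge T_k+\ell_k/4$, and put $t_{M+1}=t_M+d_k$.

Let $(W,Q)$ initially be the piecewise linear function with
$$(W,Q)(t_i)=m_i\big(\cos\tfrac{i\pi}2,\ \sin\tfrac{i\pi}2\big),\qquad0\le i\le M,$$
which vanishes for $t\le t_{-1}$ and for $t\ge t_{M+1}$.

For odd $i$ with $0<i<M$, the slopes of $W$ on the two sides of $t_i$ have the same sign and the same modulus $1/m_i$. So $W$ has no corner there. In the same way, $Q$ has no corner at $t_i$ for even $i$ with $0<i<M$. We conclude:

- $Q$ vanishes at every corner of $W$;
- $W$ vanishes at every corner of $Q$ other than $t_0$ and $t_M$.

Round each corner $t_i\in[T_j,T_{j+1})$ by local convolution with a fixed even nonnegative mollifier, rescaled to $[-\kappa_j,\kappa_j]$. This changes the function only for $|t-t_i|<\kappa_j$. From now on, $W,Q\in C_c^\infty(0,T_{k+1})$ denote the rounded functions. On $J_j$ we have $|W'|\lesssim\alpha_j/d_j$ and $|W''|\lesssim\alpha_j/(d_j\kappa_j)$, and the same for $Q$ with $\beta_j$. In particular, for $i\le2$,

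$$|W^{(i)}|\lesssim\alpha_j\Big(\frac{n_j^8}{\ell_j}\Big)^i,\qquad|Q^{(i)}|\lesssim\beta_j\Big(\frac{n_j^8}{\ell_j}\Big)^i,\qquad|WQ|\lesssim d_j,\qquad|W'Q|+|WQ'|\lesssim1. \tag{A.5}$$

Write $Q''=P_0+P+P_M$, where $P_0$ and $P_M$ are the contributions of the corners $t_0$ and $t_M$.

Near a corner of $W$ we have $\int|W''|\lesssim\alpha_j/d_j$ and $|Q|\lesssim\beta_j\kappa_j/d_j$. This corner therefore contributes $O(\kappa_j/d_j)=O(n_j^{-6})$ to $\int|W''Q|$. The same bound holds for the contribution of each corner to $\int|WP|$. Since $J_j$ meets $O(n_j^5)$ rounding intervals,

$$\int_{J_j}\big(|W''Q|+|WP|\big)\,dt\lesssim1/n_j . \tag{A.6}$$

**Step 4: the four functions.** Define
$$w=aW(\varphi),\qquad q=aQ(\varphi),\qquad f=-aP_0(\varphi),\qquad g=w\,\zeta\big(8(\varphi-T_k)/\ell_k\big).$$

We have $B_j\alpha_j=\ell_j^2n_j^{-33/2}$ and $B_j\beta_j=n_j^{25/2}$. Hence (A.2) and (A.5) give (i) and the bound on $|f|$. Since $g$ is supported in $G_k$, where $|w|\lesssim\ell_k^2=2^{-k}$, we also obtain (ii).

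The function $f$ is supported in the first stem, where $\varphi=x_2+\mathrm{const}$. We have $P_0\ge0$ and $\int P_0=1/\alpha_0$, and $W\ge\alpha_0/2$ on the support of $P_0$. Therefore
$$-\int fw=B_0^2\,\omega_0\int\psi_0^2\,\int P_0W\ge\frac12,$$
which completes (iii).

For (iv), direct differentiation gives
$$\begin{aligned}
q\,\Delta w&=a^2|\nabla\varphi|^2\,W''Q+\operatorname{div}(a^2\nabla\varphi)\,W'Q+a\,\Delta a\,WQ,\\
w\,(\Delta q+f)&=a^2|\nabla\varphi|^2\,W(P+P_M)+\operatorname{div}(a^2\nabla\varphi)\,WQ'+a\,\Delta a\,WQ .
\end{aligned}$$
The product $(w-g)(\Delta q+f)$ is the second expression times a factor in $[0,1]$. This factor vanishes on the support of $P_M(\varphi)$, so $P_M$ may be omitted. We integrate the absolute values over $G_j$:

- The first terms contribute $O(1/n_j)$, by (A.3) and (A.6).
- The second terms contribute $O(1/n_j)$, by (A.4) and (A.5).
- The third terms contribute $O(\ell_j\cdot n_j^4\ell_j^{-2}\cdot d_j)=O(1/n_j)$, by (A.2), (A.3) and (A.5).

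Finally, $\int_{G_j}|wq|\lesssim\ell_jd_j\le1/n_j$. Summing over $j$ and using (3.6) proves (iv). ∎

## References

[1] G. Allaire. *Shape Optimization by the Homogenization Method*. Springer, New York, 2002.

[2] W. Alt, R. Griesse, N. Metla, and A. Rösch. Lipschitz stability for elliptic optimal control problems with mixed control-state constraints. *Optimization*, 59, 2010. Numbering refers to the preprint of February 6, 2009.

[3] S. Cherednichenko and A. Rösch. Error estimates for the regularization of optimal control problems with pointwise control and state constraints. *Z. Anal. Anwend.*, 27:195–212, 2008.

[4] R. Griesse. Lipschitz stability of solutions to some state-constrained elliptic optimal control problems. *Z. Anal. Anwend.*, 25:435–455, 2006.

[5] R. Griesse and D. Wachsmuth. Sensitivity analysis and the adjoint update strategy for an optimal control problem with mixed control-state constraints. *Comput. Optim. Appl.*, 44, 2009.

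[6] M. Hinze and C. Meyer. Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems. *Comput. Optim. Appl.*, 46, 2010.

[7] H. Khanh. Locally Lipschitz stability of solutions to a parametric parabolic optimal control problem with mixed pointwise constraints. arXiv:2402.03140, 2024.

[8] B. Mandelbrot. *The Fractal Geometry of Nature*. Freeman, San Francisco, 1982.

[9] K. Malanowski and F. Tröltzsch. Lipschitz stability of solutions to parametric optimal control for elliptic equations. *Control Cybernet.*, 29:237–256, 2000.

[10] C. Meyer, A. Rösch, and F. Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006.

[11] G. W. Milton. Complete characterization of the macroscopic deformations of periodic unimode metamaterials of rigid bars and pivots. *J. Mech. Phys. Solids*, 61, 2013.

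[12] V. H. Nhu, N. H. Anh, and B. T. Kien. Hölder continuity of the solution map to an elliptic optimal control problem with mixed constraints. *Taiwanese J. Math.*, 17:1245–1266, 2013.

[13] W. Prager and J. L. Synge. Approximations in elasticity based on the concept of function space. *Quart. Appl. Math.*, 5:241–269, 1947.
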